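# Training Recurrent Neural Networks on Discrete Inputs through Spectral Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-output recurrent neural networks (RNNs) whose inputs are words from a finite vocabulary. Such inputs have no score function, and the word embeddings are themselves unknown. We give a polynomial-time spectral algorithm that recovers the embeddings, recurrent matrix and output weights of a tanh network from noisy scalar labels. Its sample complexity is polynomial and scales as $\epsilon^{-2}$ with the accuracy. The dynamics need not be stable or mixing. For $n$ neurons, the main conditions are non-degenerate weights, coverage of word pairs, and smoothed embeddings for about $n^2$ of the words. The algorithm splits one matrix of label averages into one term per neuron, using the quadratic relations among its columns. The guarantee extends to bidirectional RNNs, and to RNN language models observed only through the text they generate.

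## 1 Introduction

In part-of-speech tagging, named-entity recognition and language modeling, an RNN reads words. It looks up an embedding of each word, adds a linear function of its previous state, and applies a sigmoidal activation. Training must find the embeddings and the recurrent weights together, without ever seeing a hidden state.

Sedghi and Anandkumar [23] proposed guaranteed training of input-output RNNs (IO-RNNs) and bidirectional RNNs (BRNNs), with tagging as a leading motivation. They correlate labels with score functions, which are normalized derivatives of the input density, and decompose the resulting tensors. Their analysis needs a continuous input with known score functions, polynomial activations, and a contractive recurrence.

The first requirement excludes the motivating application, and the obstacle is not just a lack of knowledge about the input law. (i) A word is an index, so there is no direction in which to differentiate. (ii) Embeddings cannot serve as continuous inputs, because they are the unknowns. (iii) With a sigmoidal activation, even one neuron generically contributes a full-rank matrix to the statistics of word pairs, so there is no rank-one decomposition to look for.

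We overcome these obstacles with a different spectral principle. Among sums of functions of separate variables, the functions of a single variable are those whose squares are again such sums.

### 1.1 Summary of Results

We give what are, to our knowledge, the first polynomial-time guarantees for recovering a sigmoidal IO-RNN, BRNN or RNN language model from discrete sequences with unknown embeddings.

**Cross-moments without score functions:** We average the label of the second word of a sentence over each opening pair of words. After subtracting a baseline, this gives a matrix with entries
$$\sum_{i\le n}c_i\big[\tanh(A_{iv}+s_{wi})-\tanh(A_{iv})\big],$$
in which every $c_i$, $A_{iv}$ and $s_{wi}$ is unknown.

**Spectral decomposition:** A few singular value decompositions and one eigendecomposition split this matrix into its $n$ terms, up to centering. Each term then determines the parameters of its neuron.

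**Recovery guarantees:** Suppose the vocabulary has $d$ words, the weights have condition parameter $\kappa$, and each pair of words opens a sentence with probability at least $p$. Then $\mathrm{poly}(d\kappa)/(p\epsilon^2)$ sentences suffice to recover every weight to accuracy $\epsilon$. Only $O(n^2\log^7(d\kappa))$ words need smoothed embeddings, and the learner is not told which. The recurrent matrix may be dense, with spectral norm above one. For IO-RNNs, the sentence distribution is otherwise arbitrary and unknown.

Unlike [23], we use sentence boundaries. The degree of our polynomial depends on a constant $K$ governing boundedness and smoothing, and we have not optimized it.

**Related work:**

**(a) Recurrent models with continuous inputs:** The closest work is [23], which builds on the feedforward method of [17]. The finite-sample results for nonlinear state equations in [3, 10, 16, 20] assume that the state is observed. Albertini and Sontag [1] prove identifiability from exact input-output behavior with real-valued inputs. Allen-Zhu and Li [2] train an overparameterized RNN, but on a target class without nonlinear recurrence.

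**(b) Discrete sequence models:** Spectral algorithms for hidden Markov models and linear second-order RNNs [15, 21] rely on a state update that is linear in the state. Cheng [7] learns random finite automata, whose state count measures their size. An RNN can have infinitely many reachable states. Golowich, Liu and Shetty [13] learn language models of low logit rank using logit queries. We use passive samples.

**(c) Techniques:** Detecting pure components by linearizing a quadratic condition appears in blind identification [9] and in the learning of two-layer networks [12]. Entrywise products also expose the hidden evaluation points of Reed–Solomon codes [8]. Splitting a space through an algebra of compatible operators follows [6, 11, 18], and our eigendecomposition is a form of Jennrich's method, analyzed in [4]. Our contribution is to prove that the word-pair matrix of an RNN has the structure these ideas need, stably and despite having full rank.

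## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We write $A_v$ for a column, $U^{(i)}$ for a row, and $\circ$ for the entrywise product. Norms are Euclidean or Frobenius. The centering matrix is $P=I-\mathbf 1\mathbf 1^\top/d$.

**Polynomial factors:** Put $N=d\kappa$. We write $x\lesssim y$ if $x\le N^Cy$ with $C$ depending only on $K$. A term of norm $\lesssim\delta$ is written $O_*(\delta)$.

**Approximate kernel:** For a linear map $\mathcal A$, let $\ker_t\mathcal A$ be the span of its right singular vectors with singular value at most $t$, including zero. Then
$$\|\mathcal Ax\|\le t\|x\|\ \text{ on }\ker_t\mathcal A,\qquad \operatorname{dist}(x,\ker_t\mathcal A)\le\|\mathcal Ax\|/t\ \text{ for all }x.\tag{1}$$

### 2.1 Problem Formulation

A sentence is a sequence $x_1,\dots,x_\ell\in[d]$. An IO-RNN with $n\ge2$ neurons labels it by
$$h_0=0,\qquad h_t=\tanh(A_{x_t}+Uh_{t-1}),\qquad \mathbb E[y_t\mid\text{sentence}]=\langle c,h_t\rangle.\tag{2}$$
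This is the model of [23] with one-hot inputs, tanh units and a scalar output. Hidden biases are absorbed into $A\in\mathbb R^{n\times d}$. Define
$$a_v=\tanh(A_v),\qquad s_w=Ua_w,\qquad \tau_w=\tanh(s_w).$$

**Assumptions:** Fix a constant $K\ge2$, put $r=1-1/K$, and let $\kappa\ge1$.

1. **Embeddings.** All $a_v$ lie in a box $J=J_1\times\dots\times J_n\subseteq[-r,r]^n$. For $v$ in a fixed set $S$ of $d_0$ words, the entries $a_{vi}$ are independent, each with its own density lying between $1/K$ and $K$ on $J_i$. The other embeddings are arbitrary points of $J$ and may depend on these.
2. **Recurrence.** The matrix $U$ is fixed, $\sigma_{\min}(U)\ge1/\kappa$, and for every $i$,
$$\|U^{(i)}\|\ge 1/K,\qquad \frac1{d_0}\sum_{w\in S}\mathbb E\,s_{wi}^2\le K^2.$$
3. **Output.** We have $1/\kappa\le|c_i|\le1$ and $\mathbb E[y_t^2\mid\text{sentence}]\le\kappa^2$.
4. **Coverage.** Given the network, the labeled sentences are i.i.d., and $\Pr(x_1=w,x_2=v)\ge p$ for all $w,v$.

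The learner knows $n,K,\kappa$. It does not know $S$, $J$, the densities, or the sentence distribution.

Assumption 1 holds if arbitrary bounded embeddings receive Gaussian noise of constant variance, conditioned to stay in a fixed box. The second-moment bound in Assumption 2 says that a typical word does not saturate a neuron. When the $a_{vi}$ have mean zero, Assumption 2 allows any nonzero constant multiple of any orthogonal matrix.

Permuting neurons or flipping their signs does not change the labels. Recovery is always up to these symmetries.

### 2.2 Review of three inequalities

**Densities of sums** [22, Theorem 1.2]. If independent real variables $X_i$ have densities at most $K$ and $\|u\|=1$, then $\sum_iu_iX_i$ has density at most $\sqrt2K$.

**Markov's inequality for polynomials.** If $f$ has degree at most $k$ and $I$ is an interval, then $\sup_I|f'|\le 2k^2\sup_I|f|/|I|$.

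**Łojasiewicz's inequality** [5, Corollary 2.6.7]. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $f=0$ implies $g=0$, then $|g|\le C|f|^\theta$ for some $C,\theta>0$.

## 3 Cross-moments for discrete input sequences

### 3.1 Cross-moment form for RNN

Define the $d\times d$ matrix
$$M_{vw}=\mathbb E[y_2\mid x_1=w,x_2=v]-\mathbb E[y_1\mid x_1=v]\tag{3}$$
and the function
$$\phi(a,\tau)=\frac{(1-a^2)\tau}{1+a\tau}=\sum_{k\ge0}(-1)^k\psi_k(a)\,\tau^{k+1},\qquad \psi_k(a)=(1-a^2)a^k.\tag{4}$$

**Lemma 1 (Form of the cross-moment).** *In model (2), $M=\sum_iM_i$, where $(M_i)_{vw}=c_i\phi(a_{vi},\tau_{wi})$.*

**Proof:** The addition formula gives $\tanh(A_{iv}+s_{wi})=(a_{vi}+\tau_{wi})/(1+a_{vi}\tau_{wi})$. Subtract $a_{vi}$. ∎

We write $H=PM$ and $H_i=PM_i$. We also write $M(\vartheta)$ for $M$ as a function of the parameters $\vartheta=((a_v)_v,U,c)$.

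### 3.2 Cross-moment form for Markov chains

A BRNN adds a backward layer:
$$z_{\ell+1}=0,\quad z_t=\tanh(B_{x_t}+Vz_{t+1}),\quad \mathbb E[y_t\mid\text{sentence}]=\langle c,h_t\rangle+\langle c',z_t\rangle.\tag{5}$$
Every label now depends on the whole sentence. Here we assume, as [23] does, that the input is Markovian. A sentence has probability
$$\pi_{\rm in}(x_1)\prod_{t<\ell}\pi(x_t,x_{t+1})\,\pi_{\rm out}(x_\ell),\tag{6}$$
with all three factors unknown.

**Lemma 2 (Decoupling the two directions).** *Under (5) and (6), Lemma 1 holds unchanged. After reversing all sentences, it holds for $(B,V,c')$.*

**Proof:** By (6), the words following $v$ have the same law given $x_1=v$ as given $(x_1,x_2)=(w,v)$. The backward state at $v$ is a function of $v$ and those words, so it cancels in (3). Reversal preserves the form (6). ∎

## 4 Algorithm and Guarantees

### 4.1 Preliminary insights

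**Separating the neurons:** Each column of $H$ has the additive form $v\mapsto\sum_if_i(a_{vi})$. Imagine that the column space were a direct sum $L=\bigoplus_iL_i$, where $L_i$ consists of all centered smooth functions of coordinate $i$.

For $x\in L_i$, the diagonal of $xx^\top$ is again additive. A product of functions of two different coordinates is not. So the symmetric matrices $X$ with range in $L$ and additive diagonal are exactly the block diagonal ones, and this is a linear condition on $X$.

Next, $TX$ is symmetric for all such $X$ exactly when $T$ acts as a scalar on each $L_i$. This condition is also linear. The matrices $TH$ then span $H_1,\dots,H_n$, and a random such $T$ has the $H_i$ as eigenvectors.

**Working at finite precision:** Taken literally this picture is vacuous, since on finitely many words every vector is a smooth function of any one coordinate. It becomes correct at precision $N^{-C}$, where $L_i$ can be taken to be the polynomials of degree $O(\log N)$.

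**Reading off one neuron:** The rows of two columns of $H_i$ lie on a plane cubic with one singular point. That point reveals the means removed by centering, and the coefficients of the cubic reveal the remaining parameters. Ten rows determine the cubic.

Accordingly, let
$$\omega=(c,\alpha,t,\beta)\in\Omega=[0,1]\times[-r,r]^{10}\times[-1,1]^2\times[-2,2]^2.$$
Define a $10\times2$ matrix and a measure of its non-degeneracy by
$$F(\omega)_{kl}=c\,\phi(\alpha_k,t_l)-\beta_l,\qquad \Delta(\omega)=c\,|t_1t_2(t_1-t_2)|(1-t_1^2)(1-t_2^2)\prod_{k<k'}|\alpha_k-\alpha_{k'}|.$$

### 4.2 Training IO-RNNs

The algorithm uses $\delta=N^{-C_1}$, $\eta=\delta^{32/\theta}$ and $\Delta_0=\gamma_1/\kappa$. The constants $C_1$, $\gamma_1$ and $\theta\in(0,1]$ depend only on $K$ and are fixed in the appendices.

**Algorithm 1: QUARTER (QUAdratic Relations for Training Embeddings and Recurrences)**

1. Estimate (3) by empirical means to get $\widehat M$. Put $\widehat H=P\widehat M$.
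2. Let $\widehat L$ be the span of the left singular vectors of $\widehat H$ with singular value above $\sqrt\eta$. Let $\widehat\Pi$ be the orthogonal projector onto it.
3. On symmetric matrices with range in $\widehat L$, compute $\mathcal X=\ker_{\delta^4}\big[X\mapsto(P-\widehat\Pi)\operatorname{diag}X\big]$ and an orthonormal basis $(X_k)$ of it.
4. On $d\times d$ matrices, compute $\mathcal T=\ker_{\delta^2}\big[T\mapsto(TX_k-X_kT^\top)_k\big]$ and an orthonormal basis $(T_k)$ of it.
5. Let $Q$ hold the top $n$ left singular vectors of the matrix with columns $\operatorname{vec}(T_k\widehat H)$. Draw a standard Gaussian vector $g$. Compute the spectral projectors $Z_i$ of $Z=Q^\top(I\otimes\sum_kg_kT_k)Q$, and set $\operatorname{vec}\widehat H_i=QZ_iQ^\top\operatorname{vec}\widehat H$.
6. For every $10\times2$ submatrix of every $\widehat H_i$, search a $\delta$-net of $\Omega$ for a point $\omega$ with $\Delta(\omega)\ge\Delta_0$ and $F(\omega)$ within $\sqrt\delta$ of the submatrix. If one is found, record $c,\alpha_k,t_l$ as estimates of the corresponding $c_i,a_{vi},\tau_{wi}$. Keep any one estimate of each quantity.
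7. Estimate $U^{(i)}$ by regressing $\operatorname{artanh}\hat\tau_{wi}$ on $\hat a_w$ over the recorded columns $w$. Call the resulting parameters $\vartheta_0$.
8. Repeat $\vartheta\leftarrow\vartheta+[\mathrm dM(\vartheta_0)]^\dagger(\widehat M-M(\vartheta))$ for $\lceil\log_2(2/\epsilon)\rceil$ steps, starting at $\vartheta_0$. Return $\hat A_v=\operatorname{artanh}\hat a_v$, $\hat U$ and $\hat c$.

**Theorem 3 (Learning the parameters of an IO-RNN).** *For every $K$ there is a constant $C$ such that the following holds. Suppose Assumptions 1–4 hold with*
$$d_0\ge Cn^2\log^7(d\kappa).$$
*For any $\epsilon\in(0,1)$, given*
$$m\ge\frac{(d\kappa)^C}{p\,\epsilon^2}$$
*sentences, QUARTER recovers every entry of $A$, $U$ and $c$ to within $\epsilon$, with probability at least $1-3/d_0$. Its running time is $O(m)+(d\kappa)^C\log(2/\epsilon)$.*

The probability is over the smoothed embeddings, the data and the algorithm. The required vocabulary size does not depend on $\epsilon$.

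**Proof Sketch:** The smoothed words control every low-degree polynomial with pairwise interactions on all of $J$. This rules out false quadratic relations (Appendix B). Invertibility of $U$ prevents neurons from cancelling one another. By duality, $\widehat L$ then approximately contains the required functions of each coordinate and their squares, so the true relations are present (Appendix C). Together these facts justify steps 2–5 (Appendix D). The cubic justifies steps 6–7 (Appendix E). Finally, the Jacobian $\mathrm dM$ is well conditioned, so step 8 converges (Appendix F).

### 4.3 Training Bidirectional RNNs

We run QUARTER once on the sentences and once on their reversals.

**Theorem 4 (Training a BRNN).** *Consider (5) with Markov input (6). Suppose each layer satisfies Assumptions 1–3 and the bound on $d_0$ in Theorem 3. Suppose also that Assumption 4 holds for the sentences and for their reversals. Then $A,U,c,B,V,c'$ are recovered to within $\epsilon$ with probability at least $1-6/d_0$, within the sample and time bounds of Theorem 3.*

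### 4.4 Training RNN language models

In an RNN language model [19] there are no labels. The state evolves as in (2) and generates the next word:
$$\Pr(x_{t+1}=v\mid x_1,\dots,x_t)\propto\exp(\langle o_v,h_t\rangle+o_v^0),\qquad t\ge0.$$
We normalize $o_1=0$ and $o^0_1=0$.

**Theorem 5 (Learning from raw text).** *Suppose Assumptions 1–2 hold, all entries of all $o_v$ are at most $\kappa$ in magnitude, and those of $o_2$ are at least $1/\kappa$ in magnitude. Suppose each triple of words opens a sentence with probability at least $p$. Then, with a larger $C$, the conclusion of Theorem 3 holds for $A$, $U$ and all $(o_v,o_v^0)$, given $m$ independent unlabeled sentences.*

Both theorems are proved in Appendix F.

### 4.5 Analysis of QUARTER

**Sample Complexity:** The data enter only through $\widehat M$. Steps 2–7 need $\|\widehat M-M\|\le\eta$. Once this holds, step 8 converges to error $\lesssim\|\widehat M-M\|$. This gives the rate $\epsilon^{-2}$. It also shows that an arbitrary bias of size at most $\eta$ in the matrix is tolerated, with proportional error.

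**Computational Complexity:** We count real arithmetic operations, with elementary functions and matrix decompositions at their usual costs. Step 1 reads a constant number of words per sentence. Steps 2–5, 7 and 8 use matrices of size polynomial in $d$. Step 6 makes $O(nd^{12}\delta^{-15})$ comparisons.

## 5 Conclusion

Guaranteed training of RNNs does not require an input density, polynomial activations or contractive dynamics. With a sufficiently varied vocabulary, one matrix of label averages determines the network, embeddings included, and can be inverted efficiently.

We leave open the case of one unbroken text without sentence boundaries, gated cells such as LSTMs, and smoothing of inverse polynomial size. Our guarantee concerns the weights. In an unstable network, small weight errors can still grow along a long sentence.

---

## Appendix A: Notation

By flipping signs, we assume $c_i>0$. A variable with density at most $K$ has variance at least $1/(12K^2)$, so Assumption 2 gives $\|U^{(i)}\|^2\le12K^4$.

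Let $\mu$ be the average of the laws of $a_w$ over $w\in S$. Under $\mu$, the variable $s_i=\langle U^{(i)},a\rangle$ satisfies
$$\text{density of }s_i\le\sqrt2K^2,\qquad \mu(|s_i|>2K)\le1/4.\tag{7}$$

Put $R=(1+1/r)/2$, so that $1<R<1/r$. Put $D=\lceil\log(1/\eta)/\log R\rceil$. We work under the condition
$$d_0\ge C_2n^2D^6\log d_0,\tag{8}$$
where $C_2=C_2(K)$ is large. Since $D\le d$, the exponents hidden in $\lesssim$ will not depend on $C_1$. We can therefore choose $C_1$ last, making $\delta$ as small an inverse polynomial as the proofs require. Then $D=O(\log N)$, and (8) follows from the hypothesis of Theorem 3.

For a function $f$ of one variable, let $f(a_{\cdot i})=(f(a_{vi}))_{v\in[d]}$. Set
$$L_i=\{Pf(a_{\cdot i}):\deg f\le D\},\qquad L=\sum_iL_i.$$

Call a real power series *tame* if its coefficients lie in $[-1,1]$. For tame $f$, call $Pf(a_{\cdot i})$ a *tame vector of neuron $i$*. By (4), $\phi(\cdot,\tau)$ is tame for $|\tau|\le1$. The $k$-th coefficients of $\partial_a\phi(\cdot,\tau)$ and $\partial_\tau\phi(\cdot,\tau)$ are $O(k+1)$. Truncating any of these series at degree $D$ changes it by $O_*(R^{-D})=O_*(\eta)$ on $[-r,r]$.

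## Appendix B: Consequences of smoothing

**Lemma 6 (Sampling).** *Let $\mathcal F$ be a fixed linear space of real functions, of dimension at most $q$. With probability at least $1-d_0^{-4}$, every $f\in\mathcal F$ satisfies*
$$\mu\Big(|f|>\max_{w\in S}|f(a_w)|\Big)\le\rho:=\frac{40q\log d_0}{d_0}.$$

**Proof:** This is the $\varepsilon$-net argument of [14], which does not need identical distributions. Suppose a set $\{|f|>t\}$ has measure above $\rho$ and misses the sample. By Chebyshev's inequality, an independent copy of the sample hits it at least $\rho d_0/2$ times with probability at least $1/2$.

The sets $\{f>t\}$ have VC dimension at most $q+1$. So the sets $\{|f|>t\}$ cut out at most $(2d_0+1)^{2q+2}$ patterns on the two samples. Randomly swapping each point with its copy preserves the joint law. For a fixed pattern with at least $\rho d_0/2$ hits, all hits land in the copy with probability at most $2^{-\rho d_0/2}$. The failure probability is thus at most $2(2d_0+1)^{2q+2}2^{-\rho d_0/2}\le d_0^{-4}$. ∎

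Let $\gamma=1/(40K^2)$ and $W_i=\{w\in S:\gamma\le|s_{wi}|\le2K\}$. We apply Lemma 6 to the following spaces:

- $\mathcal P$, the span of $a_i^ka_j^l$ for $i\ne j$ and $0\le k,l\le2D$;
- $\mathcal G$, the span of $\tanh^k\langle U^{(i)},a\rangle$ for $i\in[n]$ and $1\le k\le D$;
- for each $i$, the affine functions of $a$ multiplied by $\mathbf 1\{\gamma\le|s_i|\le2K\}$.

We also require that each of the twenty equal subintervals of each $J_i$ contain some $a_{vi}$. This fails with probability at most $20n\,e^{-d_0/(20K^2)}$. All these events hold together with probability at least $1-1/d_0$, and we assume them from now on.

**Lemma 7 (Spread).** *For every $i$, every unit vector $u$ and every real $t$, some $w\in W_i$ has $|\langle u,a_w\rangle-t|>\gamma$.*

**Proof:** By (7) and the density bound for sums, the event that $\gamma\le|s_i|\le2K$ and $|\langle u,a\rangle-t|>\gamma$ has $\mu$-measure above $1/2$. Apply Lemma 6 to the third space. ∎

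**Lemma 8 (The words control the box).** *Every $f\in\mathcal P$ satisfies $\sup_J|f|\le9n^2\max_v|f(a_v)|$.*

**Proof:** Let $t=\max_v|f(a_v)|$. The set $\{|f|>t\}$ has $\mu$-measure at most $\rho=O(n^2D^2\log d_0/d_0)$. It therefore has measure at most $\rho$ under the law of some single $a_w$.

Fix $i\ne j$. By Fubini's theorem, the other coordinates can be fixed so that the section of this set in $J_i\times J_j$ has area at most $K^2\rho$. Let $t'$ be the maximum of $|f|$ on that copy of $J_i\times J_j$. By Markov's inequality for polynomials, $|f|\ge t'/2$ on a rectangle with sides $|J_i|/(32D^2)$ and $|J_j|/(32D^2)$. Since $|J_i|,|J_j|\ge1/K$, condition (8) makes its area exceed $K^2\rho$. Hence $t'\le2t$.

A mixed difference of $f$ in coordinates $i,j$ is the alternating sum of $f$ over the corners of a rectangle in those coordinates. For $f\in\mathcal P$ it does not depend on the other coordinates. So all mixed differences on $J$ are at most $8t$ in magnitude.

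A first difference in coordinate $i$ is at most $4t$ on the section above. Changing the other coordinates one at a time shows that it is at most $8nt$ everywhere. Finally, move from a sample point to any point of $J$, one coordinate at a time. ∎

**Lemma 9 (Independence of neurons).**

*(a) If $x_i=Pf_i(a_{\cdot i})$ with $\deg f_i\le2D$, then $\|x_i\|\lesssim\|\sum_jx_j\|$. In particular, $L=\bigoplus_iL_i$. The map $E_i$ that is the identity on $L_i$, and zero on the other $L_j$ and on $L^\perp$, has norm $\lesssim1$.*

*(b) Let $X$ be symmetric with range in $L$. If $\operatorname{diag}X$ is within $\zeta$ of $L+\mathbb R\mathbf 1$, then $E_iX-XE_i^\top=O_*(\zeta)$.*

**Proof:** (a) Shift each $f_i$ to have mean zero over the words. Lemma 8 bounds $\sum_jf_j(a_j)$ on $J$ by $9n^2\|\sum_jx_j\|$. Varying only $a_i$ bounds the oscillation of $f_i$. This bounds $f_i$ itself, since its mean is zero.

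(b) We have $X=\sum_{i,j}E_iXE_j^\top$. The $(v,v')$ entry of $E_iXE_j^\top$ is $q_{ij}(a_{vi},a_{v'j})$, for a polynomial $q_{ij}$ of degree at most $D$ in each variable. By symmetry, $\operatorname{diag}X$ lists the values at the words of
$$\sum_iq_{ii}(a_i,a_i)+2\sum_{i<j}q_{ij}(a_i,a_j).$$
Subtract the additive polynomial that approximates these values, and apply Lemma 8. Additive terms have no mixed differences, so all mixed differences of $q_{ij}$ are $O_*(\zeta)$ for $i\neq j$.

The matrix $E_iXE_j^\top$ has zero row and column sums. Each of its entries is therefore an average of such mixed differences, and $E_iXE_j^\top=O_*(\zeta)$. Now use $E_iX-XE_i^\top=\sum_{j\ne i}(E_iXE_j^\top-E_jXE_i^\top)$. ∎

## Appendix C: The column space contains the squares

The first lemma is a classical estimate on propagation of smallness. We include a proof.

**Lemma 10.** *For $R'>1$ and $\ell_0>0$ there are $C,\theta_0>0$ with the following property. Let $g$ be holomorphic near $|z|\le R'$, with $|g|\le1$ on that disc. If $|g|\le\zeta$ on a subset of $[-1,1]$ of measure $\ell_0$, then $|g|\le C\zeta^{\theta_0}$ on $|z|\le1$.*

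**Proof:** For any $k$, greedily choose $z_1<\dots<z_k$ in $[-1,1]$ with $|g(z_j)|\le\zeta$ and gaps at least $\ell_0/k$. Put
$$b(z)=\prod_j\frac{R'(z-z_j)}{R'^2-z_jz}.$$
Then $|b|=1$ on $|z|=R'$. On the unit disc, each factor has modulus at most $q=2R'/(R'^2+1)<1$. The residue theorem gives
$$g(z)=\frac{b(z)}{2\pi\mathrm i}\oint_{|\xi|=R'}\frac{g(\xi)\,d\xi}{b(\xi)(\xi-z)}+\sum_j\frac{g(z_j)\,b(z)}{b'(z_j)(z-z_j)}.$$
Moreover,
$$\prod_{l\ne j}|z_j-z_l|\ge(\ell_0/k)^{k-1}(j-1)!\,(k-j)!\ge(\ell_0/2e)^{k-1},$$
so $|b'(z_j)|\ge C^{-k}$. Enlarging $C$, we get $|g(z)|\le Cq^k+C^k\zeta$ on the unit disc. Take $k$ to be a small constant multiple of $\log(1/\zeta)$, rounded up. ∎

**Lemma 11 (Neurons cannot cancel).** *There is $\theta=\theta(K)\in(0,1]$ with the following property. Let $g_1,\dots,g_n$ be holomorphic near $|\tau|\le R$ and real on the real axis. Assume $g_i(0)=0$ and $|g_i|\lesssim1$ on that disc. If $\zeta\ge R^{-D}$ and*
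$$\Big|\sum_ic_ig_i(\tau_{wi})\Big|\lesssim\zeta\qquad\text{for all }w\in S,$$
*then $|g_i|\lesssim\zeta^\theta$ on the unit disc for every $i$.*

**Proof:** Put $t=\sqrt\zeta$. We may assume $nKt\le1/8$, as otherwise $\zeta\gtrsim1$ and there is nothing to prove. Let
$$G(a)=\sum_ic_ig_i(\tanh\langle U^{(i)},a\rangle).$$
Truncating each $g_i$ approximates $G$ uniformly, within $O_*(R^{-D})$, by a member of $\mathcal G$. By Lemma 6, $|G|\lesssim\zeta$ outside a set $\mathcal B$ of $\mu$-measure at most $\rho=40nD\log d_0/d_0$.

Draw $a\sim\mu$. The point $a+te_j$ leaves $J$ with probability at most $Kt$. It lies in $\mathcal B\cap J$ with probability at most $K^2\rho$, because changing one coordinate within $J$ changes the density by a factor of at most $K^2$. By (8), with probability at least $3/4$, the values of $G$ at $a,a+te_1,\dots,a+te_n$ are all $O_*(\zeta)$.

The second derivatives of $G$ are $O_*(1)$. So on this event $\|\nabla G(a)\|\lesssim\zeta/t+t=2\sqrt\zeta$. Writing $\tau_i=\tanh s_i$, we have
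$$\nabla G(a)=U^\top\big(c_i(1-\tau_i^2)g_i'(\tau_i)\big)_{i\in[n]}.$$
Invert $U^\top$ and use (7). For each $i$, with probability at least $1/2$, both $|s_i|\le2K$ and $|g_i'(\tau_i)|\lesssim\sqrt\zeta$ hold. By the density bound in (7), the corresponding values of $\tau_i$ form a set of Lebesgue measure at least some $\ell_0(K)>0$.

Apply Lemma 10 to a polynomial rescaling of $g_i'$, with $R'=(1+R)/2$, and integrate from $0$. ∎

**Lemma 12 (The estimated column space).** *Suppose $\|\widehat M-M\|\le\eta$.*

*(a) Every unit vector of $\widehat L$ is within $O_*(\delta^8)$ of $L$.*

*(b) If $x$ is a tame vector of any neuron, then $x$ is within $O_*(\delta^8)$ of $\widehat L$, and $x\circ x$ is within $O_*(\delta^8)$ of $\widehat L+\mathbb R\mathbf 1$.*

**Proof:** (a) Such a vector equals $\widehat H\alpha$ with $\|\alpha\|\le\eta^{-1/2}$. The columns of $\widehat H$ are within $O_*(\eta)$ of $L$, and $\sqrt\eta\le\delta^8$.

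(b) Let $u$ be a unit vector orthogonal to $\widehat L+\mathbb R\mathbf 1$. Then $\|M^\top u\|=\|H^\top u\|\le2\sqrt\eta$. Apply Lemma 11 with $\zeta=\sqrt\eta$ to
$$g_i(\tau)=\sum_vu_v\phi(a_{vi},\tau).$$
By (4) and Cauchy's estimate, $|\langle u,\psi_k(a_{\cdot i})\rangle|\lesssim\eta^{\theta/2}$, uniformly in $k$. This quantity is also at most $\sqrt d\,r^k$. The geometric mean of the two bounds is $\lesssim\delta^8r^{k/2}$.

Since $a^k=\sum_{l\ge0}\psi_{k+2l}(a)$, the same bound holds with $a^k$ in place of $\psi_k$. Thus $|\langle u,f(a_{\cdot i})\rangle|\lesssim\delta^8$ for every series $f$ whose $k$-th coefficient is at most $k+1$ in magnitude. This includes tame series and their squares. Centering only adds bounded multiples of $f(a_{\cdot i})$ and $\mathbf 1$. Maximizing over $u$, and using $x\perp\mathbf 1$, proves both claims. ∎

## Appendix D: Separating the neurons

**Theorem 13 (Spectral decomposition).** *If $\|\widehat M-M\|\le\eta$, then with probability at least $1-1/d$ over $g$, steps 2–5 return $\widehat H_i=H_i+O_*(\delta)$ after relabeling.*

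**Proof:** *The relations are block diagonal.* Let $X\in\mathcal X$ have norm one. By Lemma 12(a), projecting $X$ onto $L$ on both sides changes it by $O_*(\delta^8)$. By (1) and the same lemma, the diagonal of the result is within $O_*(\delta^4)$ of $L+\mathbb R\mathbf 1$. Lemma 9(b) gives $E_iX-XE_i^\top=O_*(\delta^4)$. Hence, by (1),
$$\operatorname{dist}(E_i,\mathcal T)\lesssim\delta^2.\tag{9}$$

*There are enough relations.* Let $x$ be tame and $\hat x=\widehat\Pi x$. By Lemma 12(b), $\hat x=x+O_*(\delta^8)$ and $(P-\widehat\Pi)\operatorname{diag}(\hat x\hat x^\top)=O_*(\delta^8)$. By (1), $xx^\top$ is within $O_*(\delta^4)$ of $\mathcal X$. So every unit $T\in\mathcal T$ satisfies
$$Txx^\top-xx^\top T^\top=O_*(\delta^2).\tag{10}$$

*Each $T$ acts as a scalar on each neuron.* Let $b=b_i=Pa_{\cdot i}$. It is tame and lies in $L_i$, and $\|b\|\ge\gamma$ by Lemma 7. Define the linear functional $\lambda_i(T)=b^\top Tb/\|b\|^2$. The matrix $T'=T-\lambda_i(T)I$ also satisfies (10). Taking $x=b$ and multiplying on the right by $b$ gives $T'b=O_*(\delta^2)$.

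Now let $x$ be any tame vector of neuron $i$. Then $(x+b)/2$ is also tame, so polarizing (10) gives
$$(T'x)b^\top-b(T'x)^\top=O_*(\delta^2).$$
Thus $T'x=\nu b+O_*(\delta^2)$ for some $|\nu|\lesssim1$. Let $x^\perp$ be the component of $x$ orthogonal to $b$. Substituting into (10) gives $|\nu|\,\|x^\perp\|\lesssim\delta^2$. Also $\nu b=T'x^\perp+O_*(\delta^2)$, so $|\nu|\lesssim\|x^\perp\|+\delta^2$. Multiplying the last bound by $|\nu|$ gives $\nu^2\lesssim\delta^2$.

The columns of $H_i$ are tame, so we have shown
$$TH_i=\lambda_i(T)H_i+O_*(\delta).\tag{11}$$

*Conditioning.* Let $Y$ have columns $\operatorname{vec}H_i$, and let $\Lambda_{ik}=\lambda_i(T_k)$. We have $\lambda_i(E_j)=\mathbf 1\{i=j\}$. By (9), there are therefore vectors $u_j$ of norm $\lesssim1$ with $\Lambda u_j=e_j+O_*(\delta^2)$. Hence $\sigma_n(\Lambda)\gtrsim1$.

Next take any $w\in W_i$, so that $|\tau_{wi}|\ge\tanh\gamma$. For $0<|\tau|\le1$, the function $\phi(\cdot,\tau)$ is nonconstant on every interval. By compactness, the oscillation of $\phi(\cdot,\tau_{wi})$ on $J_i$ is at least a constant depending on $K$. Lemma 8, applied to its centered truncation, gives $\|H_i\|\gtrsim1$. Since $E_iH_j=\mathbf 1\{i=j\}H_i+O_*(\eta)$, it follows that $\sigma_n(Y)\gtrsim1$.

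*Diagonalization.* By (11), the matrix whose singular vectors define $Q$ equals $Y\Lambda+O_*(\delta)$. Its singular values beyond the $n$-th are $O_*(\delta)$, so $(I-QQ^\top)Y=O_*(\delta)$. Put $Y'=Q^\top Y$. Then $\sigma_n(Y')\gtrsim1$.

Each difference $(\Lambda g)_i-(\Lambda g)_j$ is Gaussian with standard deviation at least $\sigma_n(\Lambda)$. So with probability at least $1-1/d$, all these differences are $\gtrsim1$ in magnitude and $\|g\|\lesssim1$. On this event, (11) gives
$$Z=Y'\operatorname{Diag}(\Lambda g)Y'^{-1}+O_*(\delta).$$
Integrate the resolvent of $Z$ around circles centered at the $(\Lambda g)_i$, with radius one third of the smallest gap. Each circle contains one eigenvalue, necessarily real, and $Z_i=Y'e_ie_i^\top Y'^{-1}+O_*(\delta)$. Since $Q^\top\operatorname{vec}\widehat H=Y'\mathbf 1+O_*(\delta)$, the theorem follows. ∎

## Appendix E: Recovering one neuron

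**Lemma 14 (Ten rows and two columns suffice).** *There are $C,\theta'>0$ depending only on $K$ such that, for $\omega,\omega'\in\Omega$ and $\|\xi\|\le1$,*
$$\Delta(\omega)\|\omega-\omega'\|\le C\|F(\omega)-F(\omega')\|^{\theta'},\qquad \Delta(\omega)\|\xi\|\le C\|\mathrm dF(\omega)\xi\|^{\theta'}.$$

**Proof:** By Łojasiewicz's inequality, it suffices to prove two implications when $\Delta(\omega)>0$. The first is that $F(\omega')=F(\omega)$ forces $\omega'=\omega$. The second is that $\mathrm dF(\omega)\xi=0$ forces $\xi=0$.

*The cubic.* Put $p_l=c/t_l$. For a given row, put $x=c\alpha_k$, $X=c\phi(\alpha_k,t_1)$ and $Y=c\phi(\alpha_k,t_2)$. Then
$$X(p_1+x)=Y(p_2+x)=c^2-x^2>0.$$
Consequently $X\ne Y$, and
$$x(X-Y)=p_2Y-p_1X.\tag{12}$$
In particular, the ten rows are distinct points of the plane. Eliminating $x$ gives
$$XY(X-Y)=q(X,Y),\qquad q(X,Y)=\frac{c^2(X-Y)^2-(p_1X-p_2Y)^2}{p_2-p_1}.$$
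The quadratic form $q$ is nondegenerate. It determines $p_1,p_2$ and $c>0$ smoothly, through
$$q(1,1)=p_1-p_2,\quad q(1,0)-q(0,1)=p_1+p_2,\quad c^2=p_1^2+(p_2-p_1)q(1,0).\tag{13}$$

Since $t_l\ne\pm1$ and $t_1\neq t_2$, none of $q(1,0),q(0,1),q(1,1)$ vanishes. So $q$ and $XY(X-Y)$ are coprime. Their difference is irreducible over $\mathbb C$: they have consecutive degrees, so any factorization would include a homogeneous factor dividing both.

Let $\Gamma_\omega$ be this cubic polynomial, translated so that it vanishes at the rows of $F(\omega)$. It is singular at $-\beta$. This is its only singular point, as an irreducible cubic has at most one.

*Injectivity.* Suppose $F(\omega')=F(\omega)$. If $c't_1't_2'(t_1'-t_2')=0$, the ten points would be collinear, contrary to Bézout's theorem. Hence $\Gamma_{\omega'}$ is defined by the same formulas, and shares ten zeros with the irreducible cubic $\Gamma_\omega$. By Bézout's theorem the two polynomials are proportional. They have the same cubic part, so they are equal. The singular point gives $\beta'=\beta$, then (13) gives $c'=c$ and $t'=t$, and (12) gives $\alpha'=\alpha$.

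*Injectivity of the derivative.* Suppose $\mathrm dF(\omega)\xi=0$, and let dots denote derivatives along $\xi$. Then $\dot\Gamma_\omega$ vanishes at the ten points and has degree at most two. By Bézout's theorem, $\dot\Gamma_\omega=0$. In the coordinates $(X,Y)$ its linear part is $-\langle\dot\beta,\nabla q\rangle$. Since $q$ is nondegenerate, $\dot\beta=0$. It follows that $\dot q=0$, and (12) and (13) give $\xi=0$. ∎

Call a $10\times2$ submatrix of $H_i$ *good* if its values $a_{vi}$ are pairwise at least $1/(20K)$ apart, and its columns $w,w'$ lie in $W_i$ with $|s_{wi}-s_{w'i}|\ge\gamma/K$.

Every row belongs to a good submatrix: take one word from each of the ten subintervals of $J_i$ having the same parity as its own. Every column in $W_i$ does too, by Lemma 7 with $u=U^{(i)}/\|U^{(i)}\|$. Choose $\gamma_1=\gamma_1(K)$ so that the true parameters of every good submatrix have $\Delta\ge2\Delta_0$.

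**Lemma 15 (Initialization).** *On the event of Theorem 13, steps 6–7 give $\vartheta_0=\vartheta^*+O_*(\delta^{\theta'/2})$, where $\vartheta^*$ is the true parameter.*

**Proof:** Every $10\times2$ submatrix of $H_i$ equals $F(\omega^*)$ for its true parameters $\omega^*\in\Omega$, with $\beta$ given by the column means of $M_i$. By Lemma 14, every accepted $\omega$ is within $O_*(\delta^{\theta'/2})$ of $\omega^*$.

For a good submatrix, the net point nearest to $\omega^*$ passes the test. Hence $c_i$, all $a_{vi}$, and all $\tau_{wi}$ with $w\in W_i$ are recorded.

An accepted $t_l$ has $1-t_l^2\gtrsim1$, so applying $\operatorname{artanh}$ loses only a polynomial factor. By Lemma 7, the matrix whose rows are the $a_w$ for the recorded columns has least singular value at least $\gamma$. So the regression also loses only a polynomial factor. ∎

## Appendix F: Proofs of Theorems 3, 4 and 5

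**Lemma 16 (Conditioning of the Jacobian).** $\sigma_{\min}(\mathrm dM(\vartheta^*))\gtrsim1$.

**Proof:** Take a unit tangent vector $(\dot a,\dot U,\dot c)$ and put $\zeta=\|\dot M\|+R^{-D}$. We may assume $\zeta\le1$. Call a quantity *small* if it is $O_*(\zeta^{\theta''})$ for some $\theta''(K)>0$. We show that the tangent vector is small. We have
$$(\dot M_i)_{vw}=\dot c_i\,\phi+c_i\dot\tau_{wi}\,\partial_\tau\phi+c_i\dot a_{vi}\,\partial_a\phi,\tag{14}$$
with the functions evaluated at $(a_{vi},\tau_{wi})$.

Let $u$ be a unit vector orthogonal to $L+\mathbb R\mathbf 1$. It annihilates the columns of the first two terms up to $O_*(R^{-D})$. So Lemma 11 applies to
$$g_i(\tau)=\sum_vu_v\dot a_{vi}\,\partial_a\phi(a_{vi},\tau).$$
As in Lemma 12, it gives
$$\Big|\sum_vu_v\dot a_{vi}\psi_k'(a_{vi})\Big|\lesssim\zeta^{\theta/2}(k+2)r^{k/2}.$$
Now $1=\sum_l\psi'_{1+2l}(a)$ and $2a=\sum_l\psi'_{2+2l}(a)$. Hence both $\dot a_{\cdot i}$ and $a_{\cdot i}\circ\dot a_{\cdot i}$ are at small distance from $L+\mathbb R\mathbf 1$.

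Fix $i$, and let $f=\sum_jf_j(a_j)$ and $\tilde f$ be additive polynomials of degree at most $D$ approximating these two vectors. Then $a_if-\tilde f\in\mathcal P$ is small at all words, and hence on $J$ by Lemma 8. Its mixed differences in coordinates $i,j$ are
$$(a_i-a_i')\big(f_j(a_j)-f_j(a_j')\big).$$
So each $f_j$ with $j\ne i$ has small oscillation. Up to a small error, $\dot a_{vi}$ is therefore a polynomial of degree at most $D$ in $a_{vi}$ alone.

By (14), each column of $\dot M_i$ is then, up to a small error, a polynomial of degree at most $2D$ in $a_{vi}$. Lemma 9(a) shows that each $P\dot M_i$ is small.

Apply the second inequality of Lemma 14 to the good submatrices, rescaling $\xi$ by a polynomial factor. It shows that $\dot c$, $\dot a$, and all $\dot\tau_{wi}$ with $w\in W_i$ are small. Since
$$\dot\tau_{wi}=(1-\tau_{wi}^2)\big(\langle\dot U^{(i)},a_w\rangle+\langle U^{(i)},\dot a_w\rangle\big),$$
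Lemma 7 shows that $\dot U$ is small too.

The tangent vector has norm one, so $\zeta\ge N^{-C_0}$ with $C_0$ independent of $C_1$. For large $C_1$ we have $R^{-D}\le N^{-C_0}/2$, and hence $\|\dot M\|\ge N^{-C_0}/2$. ∎

**Proof of Theorem 3:** Each conditioning event in (3) has probability at least $p$. It occurs at least $mp/2$ times, except with probability at most $4/(mp)$. Given such a count, its empirical mean is unbiased with variance at most $2\kappa^2/(mp)$. For large $C$, Chebyshev's inequality and a union bound give
$$\|\widehat M-M\|\le\epsilon\eta\tag{15}$$
with probability at least $1-1/d$. Together with the events of Appendix B and Theorem 13, the total failure probability is at most $3/d_0$.

Let $\sigma=\sigma_{\min}(\mathrm dM(\vartheta^*))$. Within distance $1/(2K)$ of $\vartheta^*$, the second derivative of $M$ is bounded by some $\Lambda_2\lesssim1$. Put
$$\rho_0=\min\{1/(2K),\ \sigma/(8\Lambda_2)\}\gtrsim1.$$
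For large $C_1$, Lemma 15 gives $\|\vartheta_0-\vartheta^*\|\le\rho_0$, and also $8K\eta/\sigma\le\rho_0$.

The matrix $\mathrm dM(\vartheta_0)$ has least singular value at least $\sigma/2$. In operator norm, it differs from $\mathrm dM$ by at most $2\Lambda_2\rho_0$ on the ball of radius $\rho_0$ about $\vartheta^*$. So on this ball one iteration of step 8 satisfies
$$\|\vartheta^{\rm new}-\vartheta^*\|\le\tfrac12\|\vartheta-\vartheta^*\|+2\epsilon\eta/\sigma.$$
The iterates stay in the ball, and the final error is at most $\epsilon\rho_0/2+4\epsilon\eta/\sigma\le\epsilon/(2K)$. On this ball $\operatorname{artanh}$ is $2K$-Lipschitz, so $A$ is also recovered to within $\epsilon$. The running time was counted in Section 4.5. ∎

**Proof of Theorem 4:** The proof above uses the data only through Lemma 1 and (15). Lemma 2 supplies the former in each direction, and the proof of (15) is unchanged. Take a union bound over the two runs. ∎

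**Proof of Theorem 5:** Write $\Pr(w,v,\dots)$ for the probability of a prefix. With $c=o_2/\kappa$, the matrix of Lemma 1 is
$$M_{vw}=\frac1\kappa\left[\log\frac{\Pr(w,v,2)}{\Pr(w,v,1)}-\log\frac{\Pr(v,2)}{\Pr(v,1)}\right],$$
and $\kappa^{-2}\le|c_i|\le1$. By Chebyshev's inequality, with probability at least $1-1/d$, all empirical frequencies of prefixes of length at most three have relative error $O(d^2/\sqrt{mp})$. This gives (15), so QUARTER with $\kappa^2$ in place of $\kappa$ recovers $A$ and $U$.

For the output layer, use
$$o_v^0=\log\frac{\Pr(v)}{\Pr(1)},\qquad \langle o_v,a_w\rangle=\log\frac{\Pr(w,v)}{\Pr(w,1)}-o_v^0.$$
By Lemma 7, least squares recovers each $o_v$ with a polynomial loss of accuracy. Running the earlier steps at accuracy $\epsilon N^{-O(1)}$ absorbs this loss. ∎
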